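# What Learning by Average Valuation Can Guarantee in Extensive-Form Games with Simultaneous Moves

Claude

*Autonomous unpublished manuscript*

**Abstract—** A player in a repeated extensive-form game values each move by the average payoff it has produced and chooses moves by the logit rule. With perfect information, this is known to secure almost her maxmin payoff. We determine what happens when moves can be simultaneous. We define a number $w$ by a backward recursion and show that the logit rule secures $w$, up to an error that vanishes with the temperature. If the opponent may resign after each of the player's decisions, this level is exact, and no rule that keeps exploring and nearly maximizes average valuations does better, even with knowledge of the game. The number $w$ can be zero while the maxmin payoff is almost maximal. Without resignation, we characterize by one forbidden pattern the trees on which the logit rule secures the maxmin for all payoffs. On all other trees, every stationary exploring rule based on average valuations fails. We also disprove a conjecture of Castiglione and Arslan on the consistency of the modified logit rule.

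## I. INTRODUCTION

Learning by valuation attaches one number to each move of a game tree, rather than to each of its exponentially many strategies. The simplest such number is the average payoff of the rounds in which the move was made. This paper asks how much a player who relies on these averages can guarantee against an arbitrary opponent.

For perfect information the answer is known. The reference [2] shows that choosing a move of highest average valuation, with a little exploration, secures almost the maxmin payoff. Convergence of related rules under self play is studied in [3], [4]. The reference [1] observes that the rule of [2] is too predictable when moves are simultaneous, and proposes logit choice instead. It proves the maxmin guarantee for the logit rule under perfect information and leaves simultaneous moves open. It also conjectures that a modified logit rule, taken from [7], is approximately universally consistent in such games.

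For a single simultaneous move, the maxmin payoff can be secured by dividing observed payoffs by choice probabilities [5], [6]. The reference [8] obtains a related guarantee for cumulative reinforcement. In trees, the reference [9] shows that Hannan consistent learners placed at the nodes need not approach equilibrium, because a node may observe a biased sample of the payoffs below it. Rewarding a learner for a move and then exploiting her inertia is the idea behind the attacks on mean-based learners in [10], [11]. Our negative results use both ideas. These works do not identify the payoff that average valuations guarantee in a tree.

Our main finding is that *a player who learns by average valuation is sure to profit from randomization only once along a play*. At each node she can count on the better of two payoffs. The first is what she gets by announcing her move and keeping control of her later decisions. The second is what she gets by randomizing in secret and then letting the opponent make her later decisions. We prove that the logit rule secures the resulting level in every game. When the opponent may resign, we prove that no nearly myopic rule secures more. We then classify the trees to which the maxmin guarantee of [1] extends.

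The model is in Section II, the results are in Section III, and examples are in Section IV. Section V concludes, and the Appendix contains all proofs.

*Notation:* $\mathcal P(A)$ is the set of probability distributions on a finite set $A$. For a matrix $M$, $\operatorname{val}M$ is its value in mixed strategies for a maximizing row player, and $M(a,y)=\sum_b y(b)M(a,b)$.

## II. SETUP AND MOTIVATION

### A. Stage Game

We use the model of [1], with all strategic players other than *the player* merged into one *opponent*. The stage game is a finite tree with root $r$. At a non-terminal node $n$, the player, the opponent and nature simultaneously choose $a\in A(n)$, $b\in B(n)$ and $c$. Nature uses fixed positive probabilities $\pi_n(c)$. The moves are then revealed, and play proceeds to the child $n(a,b,c)$. A terminal node $z$ pays the player $f(z)\in[0,1]$.

Any move set may be a singleton. A participant *has a choice* at $n$ if his or her move set there has at least two elements. The tree without its payoffs is the *game form*. We write $h(n)$ for the height of $n$, $L=h(r)$, and $K=\max_n|A(n)|$.

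For a function $\varphi$ on nodes, define the matrix
$$[\varphi]_n(a,b)=\sum_c\pi_n(c)\,\varphi(n(a,b,c)).$$
The maxmin payoff is given by $\rho(z)=f(z)$ and $\rho(n)=\operatorname{val}[\rho]_n$.

Call a node *settled* if the opponent has no choice in the subgame that starts there. Terminal nodes are settled.

**Definition 1:** At a settled node, let $m(n)=w(n)=\rho(n)$. At every other node, let
$$m(n)=\min_{a,b}\,[m]_n(a,b),\qquad w(n)=\max\Big\{\max_a\min_b\,[w]_n(a,b),\ \operatorname{val}[m]_n\Big\}.\tag{1}$$

Thus $m$ is the payoff when the opponent makes the player's decisions until a settled node is reached. The two terms in $w$ are the two options described in the Introduction. By induction, $m\le w\le\rho$.

**Definition 2:** A game has *resignation* if every child of a node where the player has a choice is a *resignation node*. At such a node only the opponent has a choice. He either continues, or resigns and ends the round with payoff $1$ to the player. All other terminal payoffs are less than $1$.

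Resignation nodes can be inserted into any game with payoffs below $1$, and doing so leaves $\rho(r)$ unchanged.

### B. Repeated Game and Learning Rules

The stage game is repeated forever, and $z_t$ is the terminal node of round $t$. The opponent may use any strategy based on the observed history. A learning rule *secures* $v$ if, against every such strategy,
$$\liminf_{t\to\infty}\frac1t\sum_{k=1}^t f(z_k)\ge v\quad\text{almost surely.}$$
This is the criterion of [1], [2].

Let $N(n,a)$ be the number of past rounds in which $a$ was played at $n$, and let $S(n,a)$ be their total payoff. The *valuation* is $Q(n,a)=S(n,a)/N(n,a)$, with an arbitrary initial value before the first play. The *logit rule* with temperature $\lambda\in(0,1)$ plays $a$ at $n$ with probability proportional to $e^{Q(n,a)/\lambda}$.

We compare it with two large classes of rules.

**Definition 3:** Fix $\epsilon>0$. A play of a move is *stray* if the move's current valuation is more than $\epsilon$ below the highest one at its node. A rule is *$\epsilon$-myopic* if the following holds almost surely against every opponent. At each node visited infinitely often, every move is played infinitely often, and stray plays have upper density at most $\epsilon$ among the visits.

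An $\epsilon$-myopic rule may use the whole history and may know the game. For example, it may resolve near-ties by playing a maxmin strategy. The class contains the logit rule when $Ke^{-\epsilon/\lambda}\le\epsilon$, the rule of [2] with exploration rate at most $\epsilon$, and the upper confidence rule of [12] applied to the player's own moves.

**Definition 4:** A *stationary valuation rule* plays $F_n(Q(n,\cdot))\in\mathcal P(A(n))$ at each node $n$. The functions $F_n$ do not depend on the payoffs, and their components are bounded away from zero on bounded sets. No continuity or monotonicity is required.

Finally, the *modified logit rule* of [1], [7] applies logit choice to different valuations $\hat Q$. Suppose that $a$ is chosen with probability $p$ at the $\nu$-th visit to $n$ and that the round pays $f$. Then $\hat Q(n,a)$ increases by $(f-\hat Q(n,a))/(\nu p)$.

## III. MAIN RESULTS

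Let $\Delta_\lambda=\lambda\log(eK/\lambda)$, which tends to zero with $\lambda$.

**Theorem 1:** In every game, the logit rule secures $w(r)-L\Delta_\lambda$.

With perfect information $w=\rho$, so Theorem 1 contains Theorem 2 of [1], with an explicit error. Our central result is the matching upper bound.

**Theorem 2:** For every game with resignation and every $\eta>0$, there are $\epsilon>0$ and a strategy of the opponent against which every $\epsilon$-myopic rule satisfies
$$\liminf_{t\to\infty}\frac1t\sum_{k=1}^t f(z_k)\le w(r)+\eta\quad\text{almost surely.}$$
Consequently, the highest payoff secured by the logit rule converges to $w(r)$ as $\lambda\to0$.

*Remark 1:* In each game with resignation, logit choice is therefore asymptotically optimal among nearly myopic rules. No other way of exploring or of resolving near-ties recovers the loss $\rho(r)-w(r)$.

We next drop resignation. Say that a game form contains a *trap* if some play passes through nodes $n_1,n_2,n_3$ such that:

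1) both the player and the opponent have a choice at $n_1$;
2) $n_2$ is strictly after $n_1$, and the player has a choice at $n_2$;
3) $n_3$ is $n_2$ or a later node, and the opponent has a choice at $n_3$.

**Theorem 3:** For any game form, the following are equivalent.

(a) The form contains no trap.

(b) For all payoffs in $[0,1]$ and all $\lambda\in(0,1)$, the logit rule secures $\rho(r)-L\Delta_\lambda$.

(c) For each $\eta>0$, some stationary valuation rule secures $\rho(r)-\eta$ for all payoffs in $[0,1]$.

Moreover, if the form contains a trap, there are payoffs and constants $\epsilon,\eta>0$ such that no $\epsilon$-myopic rule secures $\rho(r)-\eta$.

This settles the problem, posed in [1], of extending its Theorem 2 to simultaneous moves.

Our last result concerns the conjecture in Remark 1 of [1]. That paper assumes throughout that the modified valuations are almost surely bounded.

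**Proposition 1:** There is a perfect-information game with maxmin payoff $0.25$ in which, for every sufficiently small $\lambda$, some opponent of the modified logit rule achieves
$$\liminf_{t\to\infty}\frac1t\sum_{k=1}^t f(z_k)\le0.15$$
almost surely on the event that $\hat Q$ stays bounded. That event has positive probability.

*Remark 2:* A best reply to any empirical distribution of the opponent's moves earns at least $\rho(r)$. Hence $\epsilon$-universal consistency implies an approximate maxmin guarantee, and Proposition 1 disproves the conjecture. Theorem 3 rules out the same property for the unmodified rule.

## IV. EXAMPLES

The player hides in one of $K$ places while the opponent simultaneously searches one. She receives $\alpha\in(0,1)$ if she is not found, and $0$ otherwise. With or without resignation, $w(r)=\rho(r)=\alpha(1-1/K)$. The logit rule thus secures the mixed maxmin payoff. For $K=2$ this is matching pennies, the motivating example of [1].

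Now let the stage game consist of two successive searches, with payoff $\alpha$ only if she escapes both, and allow resignation. At the second search, $w=\alpha(1-1/K)$ and $m=0$. At the root, $[w]_r$ has a zero in every row and $[m]_r$ is the zero matrix. Therefore
$$\rho(r)=\alpha(1-1/K)^2,\qquad w(r)=0.$$
The maxmin payoff can be arbitrarily close to $1$. Yet the opponent drives the average payoff of any sufficiently myopic player close to $0$ infinitely often.

## V. CONCLUSION

Average valuations support one layer of randomization, and logit choice obtains its full benefit. They do not protect a randomization that is followed by a decision the opponent can influence. Recursion (1) gives the exact guarantee in games with resignation, and traps determine the forms on which the maxmin can be lost.

For a particular game without resignation, $w(r)$ is only proved to be a lower bound, and the exact guarantee remains open. So does the extension to general information sets and to similarity classes, where learning by averages can cycle even for a single player [13].

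## APPENDIX

All asymptotic statements hold almost surely. We use the *strong law*: a martingale with bounded increments is $o(k)$ after $k$ steps. We also use the conditional Borel–Cantelli lemma: adapted events occur infinitely often exactly when their conditional probabilities have infinite sum. When the node is clear, we write $N_a,S_a,Q_a$.

### A. Proof of Theorem 1

Valuations are bounded, so logit probabilities are bounded away from zero. Hence every move at a node visited infinitely often is played infinitely often.

Fix such a node. Let $\bar f_k$ be the average payoff of its first $k$ visits. Let $u_k(a)$ be the expected payoff at the $k$-th visit, given the history up to that arrival and given that $a$ is chosen.

**Lemma 1:** Each of the following conditions implies $\liminf\bar f_k\ge v-\Delta_\lambda$.

(i) $\liminf Q_{a^*}\ge v$ for some move $a^*$.

(ii) $\liminf x^*\cdot u_k\ge v$ for a fixed $x^*\in\mathcal P(A(n))$.

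*Proof:* (i) Fix $v'<v$ and let $d=\lambda\log(K/\lambda)$. We may assume $v'-d\ge0$. Call a play *low* if its move has valuation below $v'-d$ when chosen. Eventually each visit is low with conditional probability at most $Ke^{-d/\lambda}=\lambda$. So at most $\lambda k+o(k)$ of the first $k$ plays are low.

For each move, the plays preceding its last non-low play have average payoff at least $v'-d$, and all plays after that one are low. Therefore $k\bar f_k\ge(v'-d)(k-\lambda k-o(k))$. Since $d+\lambda=\Delta_\lambda$, letting $v'\uparrow v$ proves the claim.

(ii) Let $x$ be the mixture of $x^*$ and the uniform distribution with weights $1-\lambda$ and $\lambda$. Then $x_a\ge\lambda/K$ and $\liminf x\cdot u_k\ge v-\lambda$. Define
$$\Phi=\sum_a x_aN_ae^{-Q_a/\lambda},\qquad Z=\sum_a e^{Q_a/\lambda}.$$
The function $(N,S)\mapsto Ne^{-S/(\lambda N)}$ has second derivatives $O(1/N)$ on $0\le S\le N$. So a play of $a$ with payoff $g$ changes $\Phi$ by
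$$x_ae^{-Q_a/\lambda}\Big(1+\frac{Q_a-g}{\lambda}\Big)+O(1/N_a).$$
The remainders sum to $O(\log k)$. The move $a$ has probability $e^{Q_a/\lambda}/Z$, so the main term has conditional mean
$$\frac1Z\Big(1+\frac{x\cdot Q-x\cdot u_k}{\lambda}\Big)\le\frac{e^{x\cdot Q/\lambda}}{Z}\,e^{-x\cdot u_k/\lambda}\le e^{-x\cdot u_k/\lambda}.$$
The strong law gives $\limsup\Phi/k\le e^{-(v-\lambda)/\lambda}$. By Jensen's inequality, $\Phi/k\ge(\lambda/K)e^{-\bar f_k/\lambda}$. Taking logarithms finishes the proof. ∎

We also need a fact about a settled node $n$ that is visited infinitely often. The expected payoff of the player's current strategy from $n$ converges to a limit of at least
$$\rho(n)-h(n)\lambda\log K.\tag{2}$$
This follows by induction on the height. All children of $n$ are visited infinitely often, and their expected payoffs converge. By the strong law, the valuations at $n$ converge to the corresponding means. Finally, the logit average of a vector is at least its maximum minus $\lambda\log K$.

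We now show by induction that every node $n$ visited infinitely often satisfies
$$\liminf\bar f_k\ge w(n)-h(n)\Delta_\lambda.$$
Terminal nodes are immediate. For a move $a$ at $n$, split its plays according to $(b,c)$. The strong law for nature's moves and the induction hypothesis give
$$\liminf Q_a\ge\min_b\,[w]_n(a,b)-(h(n)-1)\Delta_\lambda.$$
Children visited finitely often do not affect this limit. Lemma 1(i) now gives the bound for the first term of $w(n)$ in (1), which also covers settled $n$.

For the second term, let $y_k$ be the opponent's mixed move at the $k$-th visit. It does not depend on $a$, because the moves are simultaneous. Let $P_k(n'\mid a)$ be the conditional probability that $n'$ is the first settled node reached after $a$. By the definition of $m$,
$$\sum_{n'}P_k(n'\mid a)\,\rho(n')\ge[m]_n(a,y_k).$$
If $n'$ is visited infinitely often, (2) applies to it. Otherwise $P_k(n'\mid a)\to0$ by the conditional Borel–Cantelli lemma. Hence
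$$u_k(a)\ge[m]_n(a,y_k)-(h(n)-1)\Delta_\lambda-o(1).$$
Apply Lemma 1(ii) with $x^*$ optimal for the matrix $[m]_n$. This completes the induction, and the case $n=r$ is the theorem. ∎

### B. Proof of Theorem 2

The opponent lowers all valuations at a node in small steps. In each step he briefly exploits bad moves that he has taught the player further down the tree. He then makes one move the leader, which makes the player predictable, and uses this to restore her trust in those bad moves at no net cost.

*1) Conventions.* We omit resignation nodes and resignation outcomes from the tree. The children of a node are now the nodes reached if the opponent continues. A resignation node has the same $m$ and $w$ as its continuation, and a settled subgame contains no choice of either side. So (1) holds at every remaining non-terminal node, and $w<1$ everywhere.

It suffices to prove the bound $w(r)+(4L+1)\eta$ for small $\eta$. Put
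$$\theta(n)=w(n)+4h(n)\eta,$$
and take $\eta$ so small that $\theta(n)\le1-3\eta$ for all $n$.

The opponent alternates *resets* and *attacks*. In a reset he moves uniformly at random and resigns with probability $1-\eta/2$ at every opportunity. The reset ends when, at all nodes where the player has a choice, every move has been played and has valuation at least $1-\eta$. By Definition 3 and the strong law, every reset ends.

An attack that starts after round $T$ lasts $HT$ rounds, where $H$ is a constant chosen below. No constant in the construction depends on $\epsilon$ or $T$. We choose $\epsilon$ last, and call a quantity *negligible* if it is $O(\epsilon T)$. For all sufficiently late attacks, two facts hold.

- The number of stray plays is negligible.
- Over any interval of the attack, the continued plays of $a$ at $n$ are divided among the children according to the opponent's and nature's probabilities, up to negligible errors.

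The second fact is the strong law. It applies because resignation will depend on $a$ and the past, but not on the current $b$ and $c$. From now on we argue deterministically from these two facts. Wherever the instructions below do not apply, the opponent moves arbitrarily.

The first fact has a consequence that we call the *floor property*. Suppose $N_a\ge T$ and $Q_a\ge\ell-O(\epsilon)$. Then $Q_a\ge\ell-O(\epsilon)$ persists as long as the highest valuation at the node is at least $\ell-O(\epsilon)$. Indeed, a non-stray play starts from such a valuation, and each play changes $Q_a$ by at most $1/T$.

*2) The inductive statement.* During an attack, each visit to a node arrives with a label, *soft* or *hard*, assigned by the opponent. A *run* is a maximal sequence of consecutive visits to the node with the same label. Its *base* is the larger of $T$ and the number of earlier visits to the node.

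Labels are *$(\Lambda,\gamma)$-admissible* if:

- the first run is soft;
- every soft run that is followed by a hard run has length at least $\Lambda$ times its base;
- every hard run has length at most $\gamma$ times its base.

**Lemma 2:** Each node $n$ has constants $\Lambda(n),\gamma(n)>0$, independent of $H$, and a way for the opponent to play its subgame such that, for small $\epsilon$ and admissible labels:

(S) any $k$ consecutive visits in a soft run with base $V$ pay at most $\theta(n)k+\Lambda(n)V$ in total;

(H) any $k$ consecutive visits in a hard run pay at most $m(n)k$ plus a negligible amount.

The theorem follows from this lemma. Label all visits to the root soft, and take an integer $H\ge(\Lambda(r)+1)/\eta$. At the end of every late attack, the average payoff of all rounds so far is at most
$$\frac{T+\theta(r)HT+\Lambda(r)T}{HT}\le\theta(r)+\eta.$$

We prove Lemma 2 by induction. It is trivial at terminal nodes. Fix a non-terminal $n$. Let $\Lambda'$ be the largest $\Lambda$, and $\gamma'$ the smallest $\gamma$, among its children. By (1) we can choose:

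- for each $a$, a fully mixed $y_a$ with $[\theta]_n(a,y_a)\le\theta(n)-3\eta$;
- a mixed move $y^*$ with $[m]_n(a,y^*)\le\theta(n)-4\eta$ for all $a$;
- moves $a^\circ,b^\circ$ with $[m]_n(a^\circ,b^\circ)=m(n)$.

If the player has only one move, the opponent plays $y_{a^\circ}$ on soft visits and $b^\circ$ on hard visits, and passes the labels on. Every child receives a fixed positive share of the soft visits. So the children's labels are admissible if $\Lambda(n)$ is large and $\gamma(n)$ is small, and (S) and (H) follow by summing over the children. Assume from now on that the player has a choice at $n$.

*3) Charging a move.* To *support $a$ at level $\ell$* means to resign after $a$ exactly when the surplus $X=S_a-\ell N_a$ was below $1$ before the round.

Let $\ell\le1-\eta$, and let $y$ be uniform or equal to $y_a$, with $[\theta]_n(a,y)\le\ell-\eta$. Start at a time when $N_a\le V$, where $V\ge T$. Suppose the opponent uses $y$, supports $a$ at $\ell$, and labels continued plays of $a$ soft.

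By (S) for the children, any $j$ successive continued plays of $a$ pay at most
$$(\ell-\eta)j+C_0V\tag{3}$$
for a constant $C_0$. Initially $|X|\le V$, and $X<2$ after each resignation. Also, $X$ increases while it is negative and never becomes negative again. Hence
$$-V\le X\le(C_0+3)V.\tag{4}$$

A resignation raises $X$ by at least $\eta$, and any other play lowers it by at most $1$. If $j$ of the first $k$ plays are continued, (4) gives $\eta(k-j)-j\le(C_0+4)V$. Thus $j\ge\eta k/4$ once $k\ge2(C_0+4)V/\eta$.

It follows that there are constants $C_1,\kappa>0$ with this property. After $k\ge C_1V$ plays of $a$, we have $X\ge0$, and each child following $a$ has received at least $\kappa k\ge\Lambda'V$ new soft visits.

Call $a$ *charged* if every child following $a$ is in a soft run of admissible length and has been visited at least $\kappa N_a/3$ times. The procedure above charges $a$. Once $a$ is charged, its next $\gamma'\kappa N_a/3$ continued plays can admissibly be labeled hard.

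*4) Preparing the node.* This step takes place at the start of the first soft run at $n$. Choose $\delta\in(0,\eta]$ such that
$$(1+\delta/\eta)^K-1\le\gamma'\kappa/6\tag{5}$$
and such that the levels $\ell_i=1-\eta-i\delta$ satisfy $\ell_J=\theta(n)-\delta$ for an integer $J$. Choose an integer $D\ge\max\{C_1,(2C_0+4)/\delta\}$.

*Initial phase.* The opponent moves uniformly and labels continued plays soft. He supports each move at $\ell_0$ for its first $DT$ plays, and does not resign after it from then on. The phase ends when every move has had $DT$ plays.

All valuations start at or above $\ell_0$, and supported ones stay there. By the floor property, every surplus therefore stays above a negligible negative amount. By (3) and (4), a move with $j$ unsupported plays has surplus at most $(2C_0+3)T-\eta j$, so $j\le DT$. At the end of the phase, $DT\le N_a\le3DT$ for every $a$, all moves are charged, and all valuations lie in $[\ell_0-O(\epsilon),\ell_0+\delta]$.

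Next come steps $i=1,\dots,J$. Their *target* moves cycle through $A(n)$, ending with $a^\circ$. We maintain the invariant that all valuations lie in $[\ell_{i-1}-O(\epsilon),\ell_{i-1}+2\delta]$ when step $i$ begins. Each step has three phases.

*Push.* The opponent plays $y^*$, labels plays hard, and does not resign at $n$, until the highest valuation is at most $\ell_i$.

For each $a$, the surplus $S_a-\ell_iN_a$ starts at no more than $3\delta N_a$. By (H) for the children, $k$ plays of $a$ reduce it by at least $3\eta k$, up to a negligible error. By the floor property, it stays above a negligible negative amount. Hence $a$ is played at most $\delta N_a/\eta$ times, plus a negligible number, where $N_a$ is its count at the start of the phase. At the end, every valuation equals $\ell_i+O(\epsilon)$.

*Promotion.* He continues in the same way, except that he resigns after every play of the target. He stops when its valuation reaches $\ell_i+\delta$.

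The target's valuation only rises, so the preceding calculation applies to the other moves with nonpositive initial surplus. They are played a negligible number of times. The target's count grows by a bounded factor, because $\ell_i+\delta\le1-\eta$.

*Recharge.* Let $a$ be the target and $V$ its current count. For the next $DV$ plays of $a$, he uses $y_a$, supports $a$ at $\ell_i+\delta$, and labels continued plays soft. He resigns after every other move.

Here $Q_a\ge\ell_i+\delta$ throughout. Stray plays change the other valuations by only $O(\epsilon)$, so there can be no first non-stray play of another move. Those valuations remain $\ell_i+O(\epsilon)$. By part 3, the target ends charged and with valuation at most $\ell_i+2\delta$. The invariant is restored.

It remains to check that the hard labels are admissible for the children. Between two chargings of a move there are at most $K$ pushes and $K$ promotions. By (5), its hard plays number at most $\gamma'\kappa N_a/6$ plus a negligible amount, with $N_a$ measured at the earlier charging. This estimate is valid up to any first violation of the allowance $\gamma'\kappa N_a/3$, so no violation occurs.

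The preparation takes at most $C_2T$ visits, for a constant $C_2$. When it ends, all counts are at least $T$, and
$$Q_{a^\circ}\ge\theta(n),\qquad Q_a\le\theta(n)-\delta+O(\epsilon)\quad(a\ne a^\circ).$$

*5) Play after the preparation.* The opponent now resigns after every move other than $a^\circ$. On soft visits he uses $y_{a^\circ}$ and supports $a^\circ$ at $\theta(n)$. On hard visits he plays $b^\circ$ and continues after $a^\circ$. Labels are passed on unchanged.

As long as $Q_{a^\circ}\ge\theta(n)-\delta/2$, all plays of other moves are stray, exactly as in a recharge. In a soft run with base $V$, part 3 then applies with $(C_2+1)V$ in place of $V$. Bound (4) and the length of the preparation give (S), if $\Lambda(n)$ is large enough.

Enlarge $\Lambda(n)$ so that, at the end of every admissible soft run, $a^\circ$ is charged, $Q_{a^\circ}\ge\theta(n)$, and $a^\circ$ accounts for at least half of all visits to $n$. Set
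$$\gamma(n)=\min\{\delta/4,\ \gamma'\kappa/6\}.$$
A hard run then has length at most $2\gamma(n)N_{a^\circ}$. It is therefore admissible for the children, and it lowers $Q_{a^\circ}$ by at most $\delta/2$. In the next soft run, $Q_{a^\circ}$ rises until it reaches $\theta(n)$. So $Q_{a^\circ}\ge\theta(n)-\delta/2$ always holds.

Finally, by (H) for the children, $k$ consecutive hard visits pay at most $[m]_n(a^\circ,b^\circ)k=m(n)k$ plus a negligible amount. This proves Lemma 2 and the upper bound. The last assertion of Theorem 2 follows from Theorem 1, since the logit rule is $\epsilon$-myopic for small $\lambda$. ∎

### C. Proof of Theorem 3

*(a) implies (b).* We show $w=\rho$ by induction. If at most one side has a choice at $n$, then $\operatorname{val}[\rho]_n=\max_a\min_b[\rho]_n(a,b)$, and the claim follows.

Suppose both have a choice at $n$. Since there is no trap, every later node where the player has a choice is settled. Hence $m=\rho$ at all nodes after $n$, and $w(n)\ge\operatorname{val}[m]_n=\rho(n)$. Now apply Theorem 1.

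Clearly (b) implies (c). We prove the final assertion next and then use it to show that (c) implies (a).

*Payoffs on a form with a trap.* We use payoffs outside $[0,1]$. An affine rescaling changes only the constants.

Fix the path from $r$ to $n_3$, and call its moves *designated*. Designate also the following moves.

- At $n_1$, call the path moves *in* and $1$. Add a move *out* for the player and a move $2$ for the opponent.
- At $n_2$, designate two moves of the player, *risky* and *safe*. If $n_3\ne n_2$, *risky* is the path move.
- At $n_3$, designate two moves of the opponent, *high* and *low*. If $n_3\ne n_2$, designate one move of the player there.

Let $p_0,p_1,p_2$ be the probabilities that nature follows the path from $r$ to $n_1$, from $n_1$ to $n_2$, and from $n_2$ to $n_3$. Put $R=10/(p_1p_2)$. The payoff is determined at the node where play leaves the path, or at $n_3$, by the first applicable line below.

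| Event | Payoff |
|---|---|
| the player's move is not designated | $-R-2$ |
| the opponent's move is not designated | $R$ |
| (in, 2) or (out, 1) | $1$ |
| (out, 2) or safe | $-1$ |
| high or low, respectively | $-1+R$ or $-1-R$ |
| nature leaves the path before $n_1$ | $0$ |
| nature leaves the path at or after $n_1$ | $-1$ |

Mixing *in* and *out* equally and playing *safe* shows that $\rho(r)\ge0$.

The opponent will use only designated moves. Going backward along the path, the player's undesignated moves are eventually always stray. They therefore change each valuation by only $O(\epsilon)$.

The opponent controls two parameters. One is the probability $y$ of move $1$ at $n_1$. The other is the mean payoff $g\in[-11,9]$ after (in, 1) when the player continues with *risky*. If she does, the mean payoffs at $n_1$ are
$$u_{\rm out}=2y-1,\qquad u_{\rm in}=yg+1-y.$$
Put $Y=S_{\rm risky}+N_{\rm risky}$. A play of *in* changes $Y$ by $y(g+1)$ on average. Since $Q_{\rm safe}=-1$, the move *safe* is stray whenever $Y>\epsilon N_{\rm risky}$.

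Count time in visits to $n_1$. The opponent repeats four stages. We apply the strong law to each move along its own plays, and take $\epsilon$ small and the repetition late.

*Stage 0: $y=0.6$, $g=-2/3$.* The mean payoff of *risky* is at least $-2/3$, so *safe* becomes stray. Since $u_{\rm out}=0.2$ and $u_{\rm in}=0$, *in* becomes stray too. The stage ends at a time $T$ when
$$Q_{\rm risky}\ge-0.7,\quad |Q_{\rm in}|\le0.01,\quad Q_{\rm out}\le0.21,\quad N_{\rm out}\ge0.99T.$$

*Stage 1: $y=0$, for $2T$ visits.* Now *in* pays $1$ and *out* pays $-1$. A non-stray play of *out* requires $Q_{\rm out}\ge-0.02$, so *out* is played at most $0.3T$ times. At the end, $Q_{\rm in}\ge0.9$ and $Q_{\rm out}\le0.21$.

*Stage 2: $y=1$, $g=0.3$, for $100T$ visits.* Throughout, $Q_{\rm risky}\ge-0.7-O(\epsilon)$ and $Q_{\rm in}\ge0.3-O(\epsilon)$. So all plays of *safe* and *out* are stray. At the end,
$$Y\ge129T,\qquad S_{\rm in}+\tfrac14N_{\rm in}\le59T,\qquad S_{\rm out}+\tfrac14N_{\rm out}\le T.$$

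*Stage 3: $y=1/4$, $g=-11$.* The stage ends when both valuations at $n_1$ are at most $-1/4$, or after $40T$ visits.

While $Y\ge40T$, *safe* is stray, $u_{\rm in}=-2$, and $u_{\rm out}=-1/2$. The last two quantities displayed above then fall by $7/4$ and $1/4$ per play of the corresponding move. Until the stage ends, a non-stray play requires valuation at least $-1/4-\epsilon$. Hence *in* is played at most $34T$ times and *out* at most $5T$ times.

Meanwhile $Y$ falls by $2.5$ per play of *in*, so it stays above $40T$. The stage therefore ends with both valuations at most $-1/4$.

At that time the average payoff at $n_1$ is at most $-1/4$. A fraction at least $p_0-O(\epsilon)$ of all rounds have reached $n_1$, and the others have paid at most $0$. So the overall average is at most $-p_0/5$ infinitely often. This proves the final assertion.

*(c) implies (a).* Let $F$ secure $\rho(r)-\eta$ for all payoffs. Fix a node $n$ and $q\in[0,1]^{A(n)}$. Let $p$ be the probability that nature follows the path to $n$.

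Assign payoff $q_a$ to all outcomes that follow $a$ at $n$. For a play that leaves the path earlier, assign $1$ if the opponent deviates at that point, and $0$ otherwise. Then $\rho(r)\ge p\max_aq_a$.

Against an opponent who follows the path, the valuations at $n$ equal $q$ once every move has been tried. The long-run average payoff is then at most $p\,F_n(q)\cdot q$. Thus
$$\max_aq_a-F_n(q)\cdot q\le\eta/p.$$
By Markov's inequality, $F_n(q)$ gives stray moves probability at most $\eta/(p\epsilon)$. For small $\eta$, the rule $F$ is therefore $\epsilon$-myopic in every game on this form. If the form had a trap, this would contradict the final assertion. ∎

### D. Proof of Proposition 1

We multiply payoffs by $8$, which only rescales $\lambda$. The player first chooses *out* or *in*. After *out*, the opponent chooses a payoff of $1$ or $8$. After *in*, the player chooses *safe*, which pays $2$, or *risky*, after which the opponent chooses $0$ or $4$. The maxmin payoff is $2$.

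Consider the event that, at each of her two nodes, the player picks a move of highest valuation on the first $\nu_0$ visits. It has positive probability. On this event, the step sizes $1/(\nu p)$ at these visits are at most $1$, apart from the first, which is at most $2$. So the valuations stay in an interval independent of $\nu_0$. If $\nu_0$ is large, all later step sizes are also at most $1$, and $\hat Q$ is bounded.

At the $\nu$-th visit to a node, the update can be written as
$$\nu\hat Q^{\rm new}_a=(\nu-1)\hat Q_a+u_\nu(a)+\xi_\nu,$$
where $u_\nu(a)$ is as in Appendix A and $\xi_\nu$ is a martingale difference. On the event that $\hat Q$ is bounded, stopping and the strong law give
$$\hat Q_a=\frac1\nu\sum_{k\le\nu}u_k(a)+o(1).\tag{6}$$

Let $\lambda$ be small. The opponent repeats three stages.

First he pays $1$ after *out* and $4$ after *risky*. By (6), there comes a round $T$ at which the valuations of *out*, *in*, *safe* and *risky* are within $0.01$ of $1,4,2,4$, and *in* has been played at least $T/2$ times.

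For the next $T$ rounds he pays $8$ after *out* and still $4$ after *risky*.

Then, until round $100T$, he pays $1$ after *out* and $0$ after *risky*. As long as $\hat Q_{\rm risky}\ge3$, the mean payoff of *in* is at most $0.01$. For $2T\le t\le100T$, equation (6) then gives
$$\hat Q_{\rm out}-\hat Q_{\rm in}\ge\frac{9T+(t-2T)-8T}{t}-0.05\ge0.45.$$
So *in* is played at most $100Te^{-0.45/\lambda}+o(T)\le T/100$ times in this stage. By (6) at the second node, so few visits cannot bring $\hat Q_{\rm risky}$ down to $3$.

The total payoff at round $100T$ is therefore at most $16T+98T+T=115T$. The average is at most $1.15$ infinitely often, which is below $0.15$ on the original scale. ∎
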